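\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}

\title{Obstruction to the bilinear control of the Gross--Pitaevskii equation:\\ singular potentials and the threshold $|x|^{-3/2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chambrion and Thomann showed that the Ball--Marsden--Slemrod obstruction holds in the energy space for the defocusing Gross--Pitaevskii equation on $\R^3$, with a logarithmic control potential and $L^r$ controls, $r>1$. We prove their two conclusions, a global flow and an attainable set which is a countable union of compact sets, for singularities $|x|^{-a}$ with $0<a<3/2$, provided $r>3/(3-2a)$. This includes the Coulomb potential. The exponent $3/2$ is optimal: for $a=3/2$ the second conclusion fails, with bounded controls and a Gaussian initial state. For maximal, possibly non-global, solutions the obstruction holds down to the scaling exponent $r=2/(2-a)$. For the logarithmic potential, the set attainable with $L^1$ controls is contained in a countable union of compact sets.
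\end{abstract}

\section{Introduction and results}

\subsection{Introduction}

This paper is about the control system
\begin{equation}\label{NLS}
\left\{\begin{array}{l}
i\partial_t\psi+H\psi=u(t)K(x)\psi-\sigma|\psi|^2\psi,\qquad (t,x)\in\R\times\R^3,\\
\psi(0,x)=\psi_0(x).
\end{array}\right.
\end{equation}
Here $H=-\Delta+|x|^2$, the control $u$ and the potential $K$ are real, and $\sigma\in\{0,1\}$. We ask how singular $K$ can be before the compactness which prevents exact controllability is lost.

We use the spaces $\cW^{s,p}$ with norm $\|H^{s/2}f\|_{L^p(\R^3)}$, and $\cH^s=\cW^{s,2}$. For $s\ge0$ and $1<p<\infty$ one has, by \cite[Lemma 2.4]{YZ},
\begin{equation}\label{equiv}
\|f\|_{\cW^{s,p}}\simeq\|(-\Delta)^{s/2}f\|_{L^p}+\|\langle x\rangle^sf\|_{L^p},\qquad \langle x\rangle=(1+|x|^2)^{1/2}.
\end{equation}
The state space is the energy space $\cH^1$, with scalar product $(f,g)_1=\int\nabla f\cdot\nabla\bar g+|x|^2f\bar g$.

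\subsection{Ball--Marsden--Slemrod obstructions}

Let $A$ generate a $C^0$ semigroup on a Banach space and let $B$ be bounded. Ball, Marsden and Slemrod \cite{BMS} proved that the states of $\dot\psi=A\psi+uB\psi$ attainable with $L^r$ controls, $r>1$, lie in a countable union of compact sets. In infinite dimension such a set is meager. The case $r=1$ is due to Boussa\"id, Caponigro and Chambrion \cite{BCC,BCC2}. The paper \cite{BCC} also treats linear systems with unbounded $B$, under invariance assumptions on $e^{tB}$. Semilinear versions are in \cite{CTwave,Dirr}. Lampart \cite{Lampart} obtained the obstruction in $L^2(\R^d)$ for the linear Schr\"odinger equation when the whole potential is the control.

For \eqref{NLS} in $\cH^1$, Chambrion and Thomann treated $K\in\cW^{1,\infty}$ in \cite{CTGP}. In \cite{CT}, which is our starting point, they considered
\[
K_{\log}(x)=\log|x|\,\one_{\{|x|\le1\}},
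\]
which is not a multiplier of $\cH^1$. Their theorem states that the flow is global for $u\in\bigcup_{r>1}L^r_{loc}$ and that the attainable set is a countable union of compact sets.

Inverse powers $|x|^{-a}$ occur in the optimal control of this equation, in work of Feng and Zhao \cite{FZ} and of Wang and Zhao \cite{WZ}. The range $a<3/2$ appears in \cite{WZ} as well, for the differentiability of the cost. In that setting the control has a derivative in time, so that the potential can be included in the energy. This is not possible for $L^r$ controls. In dimension one, singular potentials are known to restore exact controllability \cite{BL,BD,BDR,Ner}, so some limit on the singularity has to be expected.

\subsection{Main results}

Put $F(\psi)=|\psi|^2\psi$. A solution of \eqref{NLS} is a function satisfying
\[
\psi(t)=e^{itH}\psi_0+\int_0^te^{i(t-\tau)H}\big(i\sigma F(\psi)-iuK\psi\big)(\tau)\,d\tau .
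\]
Unless another class is specified, it is required to belong, on compact intervals $I$, to
\[
X(I)=C(I;\cH^1)\cap L^{8/3}(I;\cW^{1,4}).
\]
We write $\psi^u$ for the maximal solution, and define the attainable set
\[
\cA_r(\psi_0)=\big\{\psi^u(t):\ u\in L^r_{loc}(\R),\ t\text{ in the interval of existence of }\psi^u\big\}.
\]

\begin{thm}\label{T1}
Let $0<a<3/2$ and let $K$ be locally Lipschitz on $\R^3\setminus\{0\}$, with
\begin{equation}\label{hypK}
|K(x)|\le C(1+|x|^{-a}),\qquad|\nabla K(x)|\le C(1+|x|^{-1-a}).
\end{equation}
Let $\frac3{3-2a}<r\le\infty$ and $\psi_0\in\cH^1$. For every $u\in L^r_{loc}(\R)$, equation \eqref{NLS} has a unique global solution. For every $n\ge1$ the set
\begin{equation}\label{ball}
\big\{\psi^u(t):\ |t|\le n,\ \|u\|_{L^r(-n,n)}\le n\big\}
\end{equation}
is compact in $\cH^1$. Hence $\cA_r(\psi_0)$ is a countable union of compact subsets of $\cH^1$.
\end{thm}

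The potential $K_{\log}$ satisfies \eqref{hypK} for every $a>0$, so Theorem~\ref{T1} contains the theorem of \cite{CT}. The Coulomb potential is covered for $r>3$.

The obstruction alone needs less. For $0\le a<3/2$, let $\cK_a$ be the class of sums $K=K_1+K_2$ of real functions, where $K_2$ is bounded and Lipschitz, and $K_1\in L^1$ has compact support and gradient in the Lorentz space $L^{\frac3{1+a},\infty}$. These classes increase with $a$. Condition \eqref{hypK} implies $K\in\cK_a$, finite sums $\sum Z_j|x-x_j|^{-a}$ belong to $\cK_a$, and $K_{\log}\in\cK_0$. For $0\le a<2$ set
\[
r_a=\frac2{2-a}.
\]
This is the exponent for which parabolic scaling of $u(t)|x|^{-a}$ preserves $\|u\|_{L^r}$.

\begin{thm}\label{T2}
Let $0<a<3/2$, $K\in\cK_a$, $r_a\le r\le\infty$ and $\psi_0\in\cH^1$. For every $u\in L^r_{loc}(\R)$, equation \eqref{NLS} has a unique maximal solution, which is global if $\sigma=0$. The set $\cA_r(\psi_0)$ is a countable union of compact subsets of $\cH^1$.
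\end{thm}

The endpoint $a=0$, $r=1$ improves the obstruction of \cite{CT} for $K_{\log}$ itself.

\begin{thm}\label{T3}
Let $K\in\cK_0$ and $\psi_0\in\cH^1$. For every $u\in L^1_{loc}(\R)$, equation \eqref{NLS} has a unique solution in the class $C(\R;\cH^1)$. The sets \eqref{ball} with $r=1$ are relatively compact in $\cH^1$.
\end{thm}

The last result shows that the conditions $a<3/2$ and, for $\sigma=0$, $r\ge r_a$ cannot be relaxed.

\begin{thm}\label{T4}
Let $K=|x|^{-a}$.
\begin{itemize}
\item[(i)] Let $a=3/2$. For $\psi_0\in\cH^1$ and $u\in L^\infty_{loc}(\R)$, equation \eqref{NLS} has a unique maximal solution, which is global if $\sigma=0$. If $\psi_0\in\cH^2$ and $\psi_0(0)\neq0$, then $\cA_\infty(\psi_0)$ is not contained in any countable union of compact subsets of $\cH^1$.
\item[(ii)] Let $\sigma=0$, $0<a<2$ and $1\le r\le\infty$, and assume that $a>3/2$ or $r<r_a$. For every $\delta>0$ there are $T\in(0,\delta]$ and a control with $\|u\|_{L^r(0,T)}\le\delta$, piecewise constant on compact subintervals of $[0,T)$, with the following property. For a residual set of data $\psi_0\in\cH^1$, the unique solution in the class $C([0,T);\cH^1)$ is unbounded in $\cH^1$.
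\end{itemize}
\end{thm}

Thus, for $\sigma=0$ and $K=|x|^{-a}$ with $0<a<2$, the two conclusions of \cite{CT} hold for all data if and only if $a<3/2$ and $r\ge r_a$. For $\sigma=1$ we do not know whether all solutions are global when $r_a\le r\le3/(3-2a)$.

\subsection{Content of the paper}

Section~\ref{S2} collects the linear estimates. Theorems~\ref{T1} and~\ref{T2} are proved in Section~\ref{S3}. The local theory is a fixed point argument in the manner of Yajima \cite{Yajima}, and the compactness argument follows the scheme of \cite{BMS,CT}.

The main difficulty is global existence for $\sigma=1$. In \cite{CT}, Hardy's inequality bounds the derivative of the energy by $C|u|$ times the energy, and this bound is not available for $a>0$. We use instead a Morawetz estimate of Lin--Strauss type \cite{LS}; see \cite{LaS} for another use of such estimates to bound a non-conserved energy. If the energy is $N^2$, this controls the region $|x|\ge N^{-2}$. Smaller scales are handled by Lemma~\ref{key}, which is the central estimate of the paper.

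Theorems~\ref{T3} and~\ref{T4} are proved in Sections~\ref{S4} and~\ref{S5}.

\section{Strichartz estimates}\label{S2}

A pair $(q,p)$ is admissible if $2\le q\le\infty$ and $2/q+3/p=3/2$. On $I=[t_0,t_1]$, put $\cD f(t)=\int_{t_0}^te^{i(t-\tau)H}f(\tau)d\tau$. We write $L^qZ$ for $L^q(I;Z)$. For admissible pairs $(q,p)$, $(\tilde q,\tilde p)$ and $s\ge0$,
\begin{equation}\label{Stri}
\|e^{i(t-t_0)H}\phi+\cD f\|_{L^q\cW^{s,p}}\le C\big(\|\phi\|_{\cH^s}+\|f\|_{L^{\tilde q'}\cW^{s,\tilde p'}}\big),
\end{equation}
where $C$ is uniform for bounded $|I|$. The same holds for $e^{it\Delta}$ with $s=0$; see \cite{KT} and \cite[Section~1.3]{CTGP}. We also use the local smoothing estimate \cite{KPV}
\begin{equation}\label{Kato}
\|e^{it\Delta}\phi\|_{L^2(\R\times\{|x|\le1\})}\le C\|(-\Delta)^{-1/4}\phi\|_{L^2},
\end{equation}
and the Christ--Kiselev lemma \cite{CK}. The latter says that if $f\mapsto\int k(t,\tau)f(\tau)d\tau$ is bounded from $L^\alpha Z_1$ to $L^\beta Z_2$ with $\alpha<\beta$, then so is its restriction to $\tau<t$, with norm multiplied by at most $C(\alpha,\beta)$.

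For $1<p<\infty$ let $Y^p$ be the space with norm $\|\nabla f\|_{L^{p,2}}+\|\langle x\rangle f\|_{L^{p,2}}$. By \eqref{equiv} and interpolation, $\nabla H^{-1/2}$, $\langle x\rangle H^{-1/2}$ and their adjoints are bounded on $L^{p,2}$. Hence $\|f\|_{Y^p}\simeq\|H^{1/2}f\|_{L^{p,2}}$. By a \emph{source space} we mean one of
\[
L^1\cH^1,\qquad L^2\cW^{1,6/5},\qquad L^{q'}Y^{p'}\quad\text{with $(q,p)$ admissible and }2<q<\infty .
\]
Each of them embeds in $L^1L^2$, by the Sobolev inequality.

\begin{lem}\label{lin}
Let $(q,p)$ be admissible with $2<q<\infty$.
\begin{itemize}
\item[(i)] $C\cH^1\cap L^2\cW^{1,6}$ embeds in $X(I)$ and in $L^qY^p$. If $q>8/3$, then $X(I)$ embeds in $L^qY^p$.
\item[(ii)] $\cD$ is bounded from every source space to $C\cH^1\cap L^2\cW^{1,6}$.
\item[(iii)] Let $L^\alpha Z$ be a source space and $1/\alpha=1/r+1/\beta$ with $1<r,\beta<\infty$. If $h\in L^\beta Z$ and $w_k\rightharpoonup0$ in $L^r(I)$, then $\cD(w_kh)\to0$ in $X(I)$.
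\end{itemize}
\end{lem}

\begin{proof}
For $2<p<p_0$ and $\frac1p=\frac{1-\vartheta}2+\frac\vartheta{p_0}$, real interpolation gives $\|g\|_{L^{p,2}}\le C\|g\|_{L^2}^{1-\vartheta}\|g\|_{L^{p_0}}^\vartheta$. With $p_0=6$ and $p_0=4$ this proves (i).

In particular $\phi\mapsto e^{itH}\phi$ maps $L^2$ to $L^qL^{p,2}$. By duality, $\|\int_Ie^{-i\tau H}f\,d\tau\|_{\cH^1}\le C\|f\|_{L^{q'}Y^{p'}}$. Since $q'<2$, (ii) follows from \eqref{Stri} and the Christ--Kiselev lemma.

The maps $h\mapsto\cD(w_kh)$ are uniformly bounded by (ii). By density it suffices to prove (iii) for $h=\eta(t)\varphi(x)$, with $\eta$ bounded and $H\varphi=\lambda\varphi$. Then $\cD(w_kh)=\varphi\int_{t_0}^te^{i\lambda(t-\tau)}\eta w_k\,d\tau$. These integrals are equicontinuous in $t$ and tend to $0$ pointwise, hence uniformly.
\end{proof}

Below, $B_R$ is the ball of radius $R$ centered at $0$, sums over $R$ are over powers of $2$, and $\lesssim$ denotes an inequality up to a constant. We only consider $t\ge0$, since $\overline{\psi(-t)}$ solves \eqref{NLS} with control $u(-t)$.

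\section{Proof of Theorems \ref{T1} and \ref{T2}}\label{S3}

\subsection{Global existence theory for dynamics \eqref{NLS}}

We begin with the bilinear term. For $0<a<3/2$ consider the admissible pairs given by
\[
q_1=\frac6a>4,\quad\frac1{p_1}=\frac12-\frac a9,\qquad\qquad q_2=\frac3a>2,\quad\frac1{p_2}=\frac12-\frac{2a}9 .
\]
They satisfy $1/q_2'=1/r_a+1/q_1$.

\begin{lem}\label{bil}
Let $0<a<3/2$ and $K\in\cK_a$. Then $\|K_1f\|_{Y^{p_2'}}\lesssim\|f\|_{Y^{p_1}}$ and $\|K_2f\|_{\cH^1}\lesssim\|f\|_{\cH^1}$. For intervals $J\subset I$,
\begin{align}
\|\cD(\one_JuK\psi)\|_{X(I)}&\le C\|u\|_{L^{r_a}(J)}\|\psi\|_{X(J)},\label{estK}\\
\|F(\psi)-F(\phi)\|_{L^1(J;\cH^1)}&\le C|J|^{1/4}\big(\|\psi\|_{X(J)}+\|\phi\|_{X(J)}\big)^2\|\psi-\phi\|_{X(J)}.\label{estF}
\end{align}
\end{lem}

\begin{proof}
The bound for $K_2$ is clear. The Sobolev inequality in Lorentz spaces gives $K_1\in L^{3/a,\infty}$. Since $p_1<3$, it also gives $Y^{p_1}\subset L^{p^*,2}$ with $1/p^*=1/p_1-1/3$. Now
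\[
\frac1{p_2'}=\frac a3+\frac1{p_1}=\frac{1+a}3+\frac1{p^*},
\]
so H\"older's inequality in Lorentz spaces bounds $K_1\nabla f$, $K_1\langle x\rangle f$ and $f\nabla K_1$ in $L^{p_2',2}$. Estimate \eqref{estK} follows from H\"older's inequality in time and Lemma~\ref{lin}. Estimate \eqref{estF} follows from the product rule and $\|\psi\|_{L^2(J;L^\infty)}\lesssim|J|^{1/8}\|\psi\|_{X(J)}$, which holds because $\cW^{1,4}\subset L^\infty$.
\end{proof}

\begin{prop}\label{loc}
Let $0<a<3/2$, $K\in\cK_a$, $u\in L^{r_a}_{loc}$ and $\psi_0\in\cH^1$. There is a unique maximal solution $\psi$ on an interval $[0,T^*)$, and it is locally in $L^2\cW^{1,6}$. If $T^*<\infty$, then $\sigma=1$ and $\psi$ is unbounded in $\cH^1$. For $T<T^*$, the norm $\|\psi\|_{X([0,T])}$ is controlled by upper bounds for $T$, $\|u\|_{L^{r_a}(0,T)}$ and $\sup_{[0,T]}\|\psi\|_{\cH^1}$.
\end{prop}

\begin{proof}
Let $I=[t_0,t_1]$ with $|I|\le1$, and $A=2C\|\psi(t_0)\|_{\cH^1}$ with $C$ large. By \eqref{Stri}, \eqref{estK} and \eqref{estF}, the Duhamel map is a contraction of the ball of radius $A$ of $X(I)$ as soon as
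\[
C\|u\|_{L^{r_a}(I)}+4\sigma C|I|^{1/4}A^2\le1/2 .
\]
The same estimates give uniqueness. Since $r_a<\infty$, the number of such intervals needed to cover $[0,T]$ is controlled by the quantities in the statement, and does not depend on $\psi$ if $\sigma=0$. This gives the continuation criterion and the bound. Lemma~\ref{lin}(ii) gives $\psi\in L^2\cW^{1,6}$.
\end{proof}

Define
\[
E(t)=\|\psi(t)\|_{\cH^1}^2+\frac\sigma2\|\psi(t)\|_{L^4}^4,\qquad\cQ(f)=2\Im\int f\,\nabla K\cdot\nabla\bar f .
\]

\begin{lem}\label{ident}
The solution of Proposition~\ref{loc} has constant $L^2$ norm. It satisfies, in integrated form,
\begin{equation}\label{energy}
\frac d{dt}\|\psi\|_{\cH^1}^2=u\cQ(\psi)+2\sigma\Re(iF(\psi),\psi)_1,\qquad E'=u\cQ(\psi),
\end{equation}
and, for $m(x)=(R^2+|x|^2)^{1/2}$ with $R>0$,
\begin{multline}\label{Mor}
\frac d{dt}\,2\Im\int\psi\,\nabla m\cdot\nabla\bar\psi=\int\Big(4D^2m(\nabla\psi,\nabla\bar\psi)-\Delta^2m\,|\psi|^2+\sigma\Delta m\,|\psi|^4\Big)\\
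-2\int\nabla m\cdot(2x-u\nabla K)|\psi|^2 .
\end{multline}
\end{lem}

\begin{proof}
As in \cite{Ozawa}, we view $\psi$ as a solution of the linear equation $\partial_t\psi=iH\psi+f$, with $f\in L^1\cH^1+L^{q_2'}Y^{p_2'}$. For Schwartz data and sources,
\begin{gather*}
\tfrac d{dt}\|\psi\|_{L^2}^2=2\Re\langle f,\psi\rangle,\qquad\tfrac d{dt}\|\psi\|_{\cH^1}^2=2\Re(f,\psi)_1,\\
\tfrac d{dt}\tfrac12\|\psi\|_{L^4}^4=2\Re(i\psi,F(\psi))_1+2\Re\langle f,F(\psi)\rangle .
\end{gather*}
Likewise the usual virial computation gives \eqref{Mor} with $u=\sigma=0$ and with the additional term $2\Im\int f(2\nabla m\cdot\nabla\bar\psi+\Delta m\,\bar\psi)$.

Approximate the data and the source in their norms. By Lemma~\ref{lin}, the sources converge in $L^1L^2$ and the solutions converge in $X\cap L^{q_2}Y^{p_2}$. Their images under $F$ converge in $L^1\cH^1\cap L^\infty L^2$. So the integrated identities pass to the limit. It remains to substitute $f=i\sigma F(\psi)-iuK\psi$. Then $\Re\langle f,\psi\rangle=\Re\langle f,F(\psi)\rangle=0$, $2\Re(-iK\psi,\psi)_1=\cQ(\psi)$ and $\Re(iF(\psi),\psi)_1+\Re(i\psi,F(\psi))_1=0$. The additional virial term becomes $2\int(\sigma|\psi|^2-uK)\,\mathrm{div}(|\psi|^2\nabla m)$, which we integrate by parts.
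\end{proof}

The next lemma concerns the free propagator. It turns a Morawetz bound at all scales into a better bound, at very small scales, for the wave generated by the cubic term. Splitting the Duhamel integral into a recent and a distant part is a classical device of scattering theory \cite{LS}. The distant part is treated by a $TT^*$ and van der Corput argument of the kind used for maximal oscillatory integrals \cite{SW}.

\begin{lem}\label{key}
Let $0<\theta<1$, $q=2/\theta$, $S\le1$ and $N\ge2$. Let $v\in L^\infty([0,S];H^1(\R^3))$ satisfy
\begin{equation}\label{hypv}
\|\nabla v\|_{L^\infty L^2}+\|v\|_{L^\infty L^4}^2\lesssim N,\qquad\|\nabla v\|_{L^2L^2(B_\rho)}^2\lesssim\rho N\quad\text{for all }\rho>0,
\end{equation}
and let $|G|\lesssim|v|^2|\nabla v|$. Then, for $0<R\le2N^{-2}$ and with a constant independent of $S$, $N$, $R$,
\[
\Big\|\int_0^te^{i(t-s)\Delta}G(s)\,ds\Big\|_{L^q([0,S];L^2(B_R))}\lesssim R^\theta N^{1+\theta/2}|\log R| .
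\]
\end{lem}

\begin{proof}
Extend $G$ by zero outside $[0,S]$. Put $\rho_j=2^jR$ and let $j_*\lesssim|\log R|$ be the first index with $\rho_{j_*}\ge N$. Partition $\R^3$ into $\Omega_0=B_{2R}$, the annuli $\Omega_j=\{\rho_j\le|x|<2\rho_j\}$ for $0<j<j_*$, and $\Omega_{j_*}=\{|x|\ge\rho_{j_*}\}$. By \eqref{hypv}, $\|\nabla v\|^2_{L^2L^2(\Omega_j)}\lesssim\rho_jN$ for all $j\le j_*$. Placing $v$ in $L^4$ or in $L^6$, we get
\begin{align}
\|G\|_{L^\infty L^1}&\lesssim N^2,&\|G\|_{L^2L^1(\Omega_j)}^2&\lesssim\rho_jN^3,\label{G1}\\
\|G\|_{L^\infty L^{6/5}}&\lesssim N^3,&\|G\|_{L^2L^{6/5}(\Omega_j)}^2&\lesssim\rho_jN^5.\label{G2}
\end{align}
For $t\in I_k=[kR^2,(k+1)R^2)$ let $\beta(t)=(k-1)R^2$. We split the integral at $s=\beta(t)$.

\medskip
\noindent\emph{Recent past.} Let $I=[t_0,t_0+2R^2]$. Assume that $\rho=R$, or that $\rho>R$ and $f$ is supported in $\{|x|\ge\rho\}$. We claim that
\begin{equation}\label{recent}
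\Big\|\int_{t_0}^te^{i(t-s)\Delta}f(s)\,ds\Big\|_{L^q(I;L^2(B_R))}\lesssim R^\theta(R/\rho)^{\theta/2}\|f\|_{L^2(I;L^{6/5})}.
\end{equation}
By scaling we may take $R=1$. If $\rho\le10$, the Strichartz bound in $L^\infty L^2$ suffices. Otherwise let $P=\chi(-i\nabla/\rho)$, where $\chi$ is smooth, equal to $1$ on $B_{1/20}$ and supported in $B_{1/10}$.

For $|t|\le2$, $|z|\ge\rho-1$ and $|\xi|\le\rho/10$ we have $|z-2t\xi|\ge|z|/2$. Four integrations by parts show that the kernel of $e^{it\Delta}P$ at such $z$ is $O(\rho^{-1}|z|^{-4})$. This proves \eqref{recent} for $Pf$.

Interpolating \eqref{Kato} with unitarity gives $\|e^{it\Delta}(1-P)\phi\|_{L^qL^2(B_1)}\lesssim\rho^{-\theta/2}\|\phi\|_{L^2}$. We compose this with the dual endpoint Strichartz estimate. Since $q>2$, the Christ--Kiselev lemma gives \eqref{recent} for $(1-P)f$, and the claim is proved.

Apply \eqref{recent} to $f=\one_{\Omega_j}G$ on $I=I_{k-1}\cup I_k$, with $\rho=\rho_j$. By \eqref{G2}, the sequence $k\mapsto\|f\|_{L^2(I;L^{6/5})}$ has $\ell^2$ norm $\lesssim(\rho_jN^5)^{1/2}$ and $\ell^\infty$ norm $\lesssim RN^3$. Taking its $\ell^q$ norm, we find that $\Omega_j$ contributes at most a constant times
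\[
R^\theta(R/\rho_j)^{\theta/2}(\rho_jN^5)^{\theta/2}(RN^3)^{1-\theta}=R^\theta N^{1+\theta/2}(RN^2)^{1-\theta/2}.
\]
As $RN^2\le2$, summation in $j$ gives the required bound.

\medskip
\noindent\emph{Distant past.} Fix $y\in B_R$. Up to a constant factor, the integral over $s<\beta(t)$, evaluated at $y$, is the sum over $\tau=R^2,2R^2,4R^2,\dots$ of
\[
A_\tau(t)=\int_{J(t)}\int(t-s)^{-3/2}e^{\frac{i|x-y|^2}{4(t-s)}}G(s,x)\,dx\,ds,\qquad J(t)=\{s<\beta(t):\ \tau\le t-s<2\tau\}.
\]
Write $d=|x-y|$ and $d'=|x'-y|$. Then $\|A_\tau\|_{L^2}^2$ is the integral of $G(s,x)\cdot\overline{G(s',x')}$ against
\[
\Xi=\int_{\{t:\ s,s'\in J(t)\}}\frac{e^{i\Phi(t)}\,dt}{(t-s)^{3/2}(t-s')^{3/2}},\qquad\Phi(t)=\frac{d^2}{4(t-s)}-\frac{d'^2}{4(t-s')}.
\]
Since $\beta$ is nondecreasing, the domain of integration is an interval. It has length at most $\tau$, and it is empty unless $|s-s'|\le\tau$. In particular $|\Xi|\le\tau^{-2}$.

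By symmetry assume $d\ge d'$, and put $\lambda=d^2|s-s'|\tau^{-2}$. The identity
\[
2\Phi'(t)+(t-s')\Phi''(t)=\frac{d^2(s-s')}{2(t-s)^3}
\]
gives $\tau|\Phi'|+\tau^2|\Phi''|\gtrsim\lambda$. As $\Phi$ is rational of bounded degree, the domain splits into a bounded number of intervals, on each of which either $\Phi'$ is monotone with $\tau|\Phi'|\gtrsim\lambda$, or $\tau^2|\Phi''|\gtrsim\lambda$. The amplitude is monotone and at most $\tau^{-3}$. Van der Corput's lemma \cite[Chapter~VIII]{Stein} yields $|\Xi|\lesssim\tau^{-2}\lambda^{-1/2}$ when $\lambda\ge1$, and this is trivial when $\lambda\le1$. Together with $|\Xi|\le\tau^{-2}$, it gives
\[
|\Xi|\lesssim\frac{\one_{\{|s-s'|\le\tau\}}}{\tau\,|s-s'|^{1/2}\,(d+\sqrt\tau)^{1/2}(d'+\sqrt\tau)^{1/2}} .
\]
Now $d+\sqrt\tau\ge(|x|+R)/2$, and similarly for $d'$. By Young's inequality in time and \eqref{G1},
\[
\|A_\tau\|_{L^2}\lesssim\tau^{-1/4}\big\|(|x|+R)^{-1/2}G\big\|_{L^2L^1}\lesssim\tau^{-1/4}N^{3/2}|\log R| .
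\]
We sum over $\tau$ and take the $L^2$ norm in $y\in B_R$. The distant part is thus $O(RN^{3/2}|\log R|)$ in $L^2L^2(B_R)$. In $L^\infty L^2(B_R)$ it is bounded by
\[
CR^{3/2}\|G\|_{L^\infty L^1}\int_{R^2}^\infty t^{-3/2}dt\lesssim R^{1/2}N^2\lesssim N .
\]
H\"older's inequality in time gives the bound $(RN^{3/2}|\log R|)^\theta N^{1-\theta}$ in $L^qL^2(B_R)$, which completes the proof.
\end{proof}

\begin{prop}\label{glob}
Under the assumptions of Theorem~\ref{T1}, the maximal solution is global.
\end{prop}

\begin{proof}
We may assume that $\sigma=1$ and, after lowering $r$, that $r<\infty$. Set
\[
\theta=1-\frac1r,\qquad q=\frac2\theta,\qquad\frac3p=\frac32-\theta,\qquad\gamma=\frac{3\theta}2-a .
\]
The pair $(q,p)$ is admissible and $1/r+2/q=1$. The assumption $r>3/(3-2a)$ means that $\gamma>0$.

Let $\psi$ be a solution on $[0,T]$ with $T\le\pi/8$, and put $N^2=4+\sup_{[0,T]}E$. By Proposition~\ref{loc} and translation in time, it suffices to bound $N$ in terms of $E(0)$ and a bound for $\|u\|_{L^r(0,T)}$. Implicit constants may depend on these two quantities, but not on $N$ or $T$. By conservation of mass and Hardy's inequality,
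\begin{equation}\label{Hardy}
\|\psi(t)\|_{L^2(B_R)}\lesssim\min(1,RN).
\end{equation}

\noindent\emph{Morawetz bound.} Let
\[
M=N+\int_0^T\!\!\int_{B_1}|u|\,|x|^{-1-a}|\psi|^2 .
\]
This is finite: as in Lemma~\ref{bil}, $u|x|^{-1-a}\psi\in L^{q_2'}L^{p_2',2}$, while $\psi\in L^{q_2}L^{p_2,2}$. The weight in \eqref{Mor} satisfies $|\nabla m|\le1$, $D^2m\ge R^2m^{-3}\,\mathrm{Id}$ and $-\Delta^2m=15R^4m^{-7}$. Moreover $\int|\psi|(|\nabla\psi|+|x\psi|)\lesssim N$. Integrating \eqref{Mor} therefore gives
\begin{equation}\label{M1}
\int_0^T\!\!\int_{B_R}\big(|\nabla\psi|^2+R^{-2}|\psi|^2\big)\lesssim RM\qquad\text{for all }R>0 .
\end{equation}
By \eqref{Hardy}, $\|\psi(t)\|^2_{L^2(B_R)}\lesssim RN$. Interpolation with \eqref{M1} gives $\|\psi\|^2_{L^qL^2(B_R)}\lesssim(R^3M)^\theta(RN)^{1-\theta}$. Hence
\[
M\lesssim N+\sum_{R\le1}R^{-1-a}\|\psi\|_{L^qL^2(B_R)}^2\lesssim N+M^\theta N^{1-\theta}\sum_{R\le1}R^{2\theta-a}.
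\]
The series converges and $\theta<1$, so $M\lesssim N$. Interpolating \eqref{M1} with \eqref{Hardy} and $\|\nabla\psi\|_{L^2}\le N$, we obtain
\begin{equation}\label{M2}
\|\nabla\psi\|_{L^qL^2(B_R)}+R^{-1}\|\psi\|_{L^qL^2(B_R)}\lesssim R^{\theta/2}N^{1-\theta/2}.
\end{equation}

\noindent\emph{The control term.} Let $g=|u|\,(|\nabla(K\psi)|+|xK\psi|)$. For $R/2\le|x|\le R\le1$ we have $g\lesssim|u|R^{-a}(|\nabla\psi|+R^{-1}|\psi|)$. Also $\|f\|_{L^{p'}(B_R)}\lesssim R^\theta\|f\|_{L^2(B_R)}$ and $1/q'=1/r+1/q$. So \eqref{M2} and \eqref{hypK} give
\begin{equation}\label{source}
\|g\|_{L^{q'}L^{p'}(B_1)}\lesssim N^{1-\theta/2}\sum_{R\le1}R^\gamma\lesssim N,\qquad\|g\|_{L^1L^2(\R^3\setminus B_1)}\lesssim N .
\end{equation}

\noindent\emph{Small scales.} We remove the harmonic potential by the lens transform (see \cite{Carles}). Put $s=\frac12\tan2t\in[0,\frac12]$, $b=(1+4s^2)^{1/2}\in[1,\sqrt2]$, $y=bx$, and
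\[
v(s,y)=b^{-3/2}e^{is|x|^2}\,\overline{\psi(t,x)} .
\]
Then $dt=b^{-2}ds$ and
\[
i\partial_sv+\Delta v=b|v|^2v+f,\qquad f=-b^{-2}u(t)K(x)v .
\]
At corresponding points, $|\nabla v|\lesssim|\nabla\psi|+|x\psi|$, $|\nabla\psi|\lesssim|\nabla v|+|x\psi|$ and $|\nabla f|\lesssim g$. Since
\[
\|x\psi\|^2_{L^2(B_\rho)}\le\rho\|\psi\|_{L^2}\|x\psi\|_{L^2}\lesssim\rho N,
\]
estimate \eqref{M1} shows that $v$ satisfies \eqref{hypv}.

Write the Duhamel formula for $\nabla v$. By \eqref{source} and the Strichartz estimates, the free term and the term containing $\nabla f$ are $O(N)$ in $L^qL^p$. They are therefore $O(R^\theta N)$ in $L^qL^2(B_{2R})$. Lemma~\ref{key} applies to the cubic term, with radius $2R$. Returning to $\psi$, and using $\|x\psi\|_{L^2(B_R)}\lesssim R$, we get
\begin{equation}\label{M3}
\|\nabla\psi\|_{L^qL^2(B_R)}\lesssim R^\theta N^{1+\theta/2}|\log R|\qquad\text{for }R\le N^{-2}.
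\end{equation}

\noindent\emph{Energy bound.} We use \eqref{M2} for $\psi$ at all scales. For $\nabla\psi$ we use \eqref{M2} if $R>N^{-2}$ and \eqref{M3} otherwise. This gives
\begin{align*}
\int_0^T|u\cQ(\psi)|&\lesssim N+\sum_{R\le1}R^{-1-a}\|\psi\|_{L^qL^2(B_R)}\|\nabla\psi\|_{L^qL^2(B_R)}\\
&\lesssim N+N^{2-\theta}\sum_{N^{-2}<R\le1}R^{\gamma-\theta/2}+N^2\sum_{R\le N^{-2}}R^\gamma|\log R|\ \lesssim\ N^{2-\epsilon},
\end{align*}
with $\epsilon=\min(\gamma,\theta/2)>0$. By \eqref{energy}, $N^2\le4+E(0)+CN^{2-\epsilon}$, and this bounds $N$.
\end{proof}

\subsection{Meagerness of the attainable set}

\begin{lem}\label{weak}
Let $0<a<3/2$, $K\in\cK_a$, and $u_k\rightharpoonup u$ in $L^{r_a}(0,T)$. If $\psi^u$ exists on $[0,T]$, then so does $\psi^{u_k}$ for large $k$, and $\psi^{u_k}\to\psi^u$ in $X([0,T])$.
\end{lem}

\begin{proof}
Write $\psi=\psi^u$ and $\psi_k=\psi^{u_k}$. Let $T_k\le T$ be the largest time up to which $\|\psi_k\|_{\cH^1}\le1+\sup_{[0,T]}\|\psi\|_{\cH^1}$. By Proposition~\ref{loc}, $\psi_k$ exists on $[0,T_k]$ and is bounded in $X([0,T_k])$ uniformly in $k$. The difference $z_k=\psi_k-\psi$ solves
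\begin{equation}\label{diff}
z_k=\varepsilon_k+\cD\big(-iu_kKz_k+i\sigma(F(\psi_k)-F(\psi))\big),\qquad\varepsilon_k=-i\cD\big((u_k-u)K\psi\big).
\end{equation}
By Lemma~\ref{bil}, $K_1\psi\in L^{q_1}Y^{p_2'}$ and $K_2\psi\in L^{r_a'}\cH^1$. Lemma~\ref{lin}(iii) shows that $\varepsilon_k\to0$ in $X([0,T])$.

By \eqref{estK} and \eqref{estF}, we can cut $[0,T_k]$ into consecutive intervals $J_1,\dots,J_\ell$, with $\ell$ bounded independently of $k$, such that
\[
\|z_k\|_{X(J_j)}\le\|\varepsilon_k\|_{X([0,T])}+\frac12\sum_{i\le j}\|z_k\|_{X(J_i)} .
\]
By induction, $\|z_k\|_{X(J_j)}\le2^j\|\varepsilon_k\|_{X([0,T])}$. Thus $\|z_k\|_{X([0,T_k])}\to0$, which forces $T_k=T$ for large $k$.
\end{proof}

\begin{proof}[End of the proof of Theorems~\ref{T1} and~\ref{T2}]
Existence and uniqueness are given by Propositions~\ref{loc} and~\ref{glob}; note that $3/(3-2a)>r_a>1$.

Let $\mathcal U$ be the closed ball of radius $n$ of $L^r(0,T)$, with the weak-$*$ topology. It is compact and metrizable, and convergence in $\mathcal U$ implies weak convergence in $L^{r_a}$. Let $\mathcal U'\subset\mathcal U$ consist of the controls whose solution exists on $[0,T]$. By Lemma~\ref{weak}, $\mathcal U'$ is open in $\mathcal U$, so it is a countable union of compact sets. By the same lemma, $(t,u)\mapsto\psi^u(t)$ is continuous from $[0,T]\times\mathcal U'$ to $\cH^1$. Its image is therefore a countable union of compact sets. The union over integers $n$ and rationals $T$ gives Theorem~\ref{T2}. In Theorem~\ref{T1} we have $\mathcal U'=\mathcal U$, so the image is compact.
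\end{proof}

\section{Proof of Theorem \ref{T3}}\label{S4}

Balls of $L^1$ are not weakly compact, so we estimate directly the energy carried by high frequencies. We do this after a change of time, as is customary for impulsive controls \cite{BR}. Fix $K\in\cK_0$, $T$ and $n$.

\medskip
\noindent\emph{A priori bounds.} Since $\nabla K_1\in L^{3,\infty}$ and $\cH^1\subset L^{6,2}$, we have $\|f\nabla K\|_{L^2}\lesssim\|f\|_{\cH^1}$. So $\cQ$ is a continuous quadratic form on $\cH^1$. For bounded controls, Proposition~\ref{loc} and Lemma~\ref{ident} apply, and $|E'|\le C|u|E$ as in \cite{CT}. These solutions are global, and they are uniformly bounded in $C([0,T];\cH^1)$ when $\|u\|_{L^1(0,T)}\le n$.

Next, $K_1\in L^{12}$, so multiplication by $K_1$ maps $\cH^1$ to compactly supported functions in $W^{1,12/7}\subset H^{3/4}$. Thus $\|Kf\|_{\cH^{3/4}}\lesssim\|f\|_{\cH^1}$. Also $\|F(f)\|_{\cW^{1,6/5}}\lesssim\|f\|_{\cH^1}^3$ and $\cW^{3/4,6}\subset L^\infty$. By \eqref{Stri} with $s=3/4$, every solution in $C([0,T];\cH^1)$ with an $L^1$ control satisfies
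\begin{equation}\label{Linf}
\|\psi\|_{L^2L^\infty}\lesssim(1+\|u\|_{L^1})\|\psi\|_{L^\infty\cH^1}+\|\psi\|_{L^\infty\cH^1}^3 .
\end{equation}

\noindent\emph{High frequencies.} For integers $\Lambda\ge1$ put $P_\Lambda=\Lambda(H+\Lambda)^{-1}$ and $e_\Lambda(f)=((1-P_\Lambda)f,f)_1$, which decreases with $\Lambda$. Let $\psi$ be a solution with bounded control. The operator $HP_\Lambda$ is bounded, so
\[
\frac d{dt}(P_\Lambda\psi,\psi)_1=2\Re\langle i\sigma F(\psi)-iuK\psi,HP_\Lambda\psi\rangle .
\]
In the term containing $K$, write $\psi=P_\Lambda\psi+\Lambda^{-1}HP_\Lambda\psi$. The second summand contributes nothing because $K$ is real, and the first contributes $u\cQ(P_\Lambda\psi)$. Subtracting from \eqref{energy}, we get
\begin{equation}\label{eL}
\Big|\frac d{dt}e_\Lambda(\psi)\Big|\le2\big(1+|u|+\|\psi\|_{L^\infty}^2\big)\,\Gamma_\Lambda(\psi),
\end{equation}
where, for $f\in\cH^1\cap L^\infty$,
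\[
\Gamma_\Lambda(f)=|\cQ(f)-\cQ(P_\Lambda f)|+\frac{|(F(f),(1-P_\Lambda)f)_1|}{1+\|f\|_{L^\infty}^2}\lesssim\|f\|_{\cH^1}^2 .
\]

\begin{lem}\label{defect}
Let $(f_k)$ be bounded in $\cH^1$ and $\mu=\lim_\Lambda\limsup_ke_\Lambda(f_k)$. If $\mu=0$, then a subsequence converges in $\cH^1$. If each $f_k$ belongs to $L^\infty$, then $\limsup_\Lambda\limsup_k\Gamma_\Lambda(f_k)\le C\mu$, where $C$ depends only on $K$.
\end{lem}

\begin{proof}
Consider any subsequence $f_{k_j}=f+g_j$ with $g_j\rightharpoonup0$. Since $P_\Lambda$ is compact, $e_\Lambda(f_{k_j})=e_\Lambda(f)+\|g_j\|_{\cH^1}^2+o(1)$ for fixed $\Lambda$. So $\limsup\|g_j\|_{\cH^1}^2\le\mu$, which proves the first claim.

Choose $\Lambda_j,k_j\to\infty$ along which the double upper limit is attained. After extraction, $f_{k_j}=f+g_j$ with $g_j\to0$ weakly and almost everywhere, and the numbers $\nu_j=(1+\|f_{k_j}\|_{L^\infty}^2)^{-1}$ converge. The self-adjoint contractions $P_j=P_{\Lambda_j}$ tend strongly to the identity, so $P_jg_j\rightharpoonup0$. Hence
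\[
\cQ(f_{k_j})-\cQ(P_jf_{k_j})=\cQ(g_j)-\cQ(P_jg_j)+o(1)=O(\|g_j\|^2_{\cH^1})+o(1).
\]
Moreover $h_j=(1-P_j)f_{k_j}$ tends weakly to $0$, and $\|h_j\|_{\cH^1}\le\|g_j\|_{\cH^1}+o(1)$.

The functions $\nu_j\nabla F(f_{k_j})$ and $\nu_jxF(f_{k_j})$ are real-linear expressions in $\nabla(f+g_j)$ and $x(f+g_j)$. Their coefficients $\nu_j|f_{k_j}|^2$ and $\nu_jf_{k_j}^2$ are bounded by $1$ and converge almost everywhere. The terms containing $\nabla f$ or $xf$ therefore converge strongly in $L^2$, and their pairings with $\nabla h_j$ and $xh_j$ tend to $0$. The other terms contribute $O(\|g_j\|_{\cH^1}\|h_j\|_{\cH^1})$. This proves the second claim.
\end{proof}

\noindent\emph{Compactness.} Let $u_k$ be bounded controls with $\|u_k\|_{L^1(0,T)}\le n$, let $\psi_k=\psi^{u_k}$, and let $t_k\in(0,T]$. Put $\omega_k=1+|u_k|+\|\psi_k\|_{L^\infty}^2$. By \eqref{Linf}, the numbers $\ell_k=\int_0^{t_k}\omega_k$ are bounded. Define $\phi_k$ on $[0,1]$ by $\phi_k(s)=\psi_k(t)$, where $s=\ell_k^{-1}\int_0^t\omega_k$. For almost every $s$, all the $\phi_k(s)$ belong to $L^\infty$. By \eqref{eL},
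\[
e_\Lambda(\phi_k(s))\le e_\Lambda(\psi_0)+C\int_0^s\Gamma_\Lambda(\phi_k(s'))\,ds' .
\]
Let $\mu(s)=\lim_\Lambda\limsup_ke_\Lambda(\phi_k(s))$, which is bounded and measurable. The integrands are uniformly bounded and $e_\Lambda(\psi_0)\to0$. Fatou's lemma for upper limits, applied twice, and Lemma~\ref{defect} give $\mu(s)\le C\int_0^s\mu$. Hence $\mu(1)=0$, and $\psi_k(t_k)$ has a convergent subsequence. The states reached on $[0,T]$ with such controls thus lie in a compact set $\mathcal C\subset\cH^1$.

\medskip
\noindent\emph{Integrable controls.} Let $\psi,\tilde\psi\in C([0,T];\cH^1)$ be solutions with datum $\psi_0$ and controls $u,\tilde u\in L^1$. Since $K$ is real, $z=\psi-\tilde\psi$ satisfies
\[
\frac d{dt}\|z\|_{L^2}^2\lesssim|u-\tilde u|\,\|K\psi\|_{L^2}\|z\|_{L^2}+\big(\|\psi\|_{L^\infty}^2+\|\tilde\psi\|_{L^\infty}^2\big)\|z\|_{L^2}^2 .
\]
By \eqref{Linf} and Gr\"onwall's lemma, $\|z\|_{L^\infty L^2}\le C\|u-\tilde u\|_{L^1}$, where $C$ is controlled by the $L^1$ norms of the controls and the $L^\infty\cH^1$ norms of the solutions. This proves uniqueness.

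Given $u$ with $\|u\|_{L^1}\le n$, let $u_k=u\one_{\{|u|\le k\}}$. The solutions $\psi^{u_k}$ form a Cauchy sequence in $C([0,T];L^2)$ and take values in $\mathcal C$. They therefore converge in $C([0,T];\cH^1)$. The limit is a solution with control $u$ and with values in $\mathcal C$. This proves Theorem~\ref{T3}.\qed

\section{Proof of Theorem \ref{T4}}\label{S5}

Let $K=|x|^{-a}$ with $0<a<2$, and $\kappa=Ke^{-|x|^2/2}\in\cH^{-1}$. The normalized radial eigenfunctions of $H$ and their eigenvalues are
\[
\varphi_n=\alpha_nL_n^{1/2}(|x|^2)e^{-|x|^2/2},\qquad\alpha_n^{-2}=\frac{2\pi\,\Gamma(n+3/2)}{n!},\qquad\lambda_n=4n+3 .
\]
Integrating the Laguerre generating function $\sum_nz^nL_n^{1/2}(\rho)=(1-z)^{-3/2}e^{-\rho z/(1-z)}$ against $\rho^{(1-a)/2}e^{-\rho}d\rho$ gives $\Gamma(\frac{3-a}2)(1-z)^{-a/2}$. Hence $\kappa=\sum c_n\varphi_n$ with
\begin{equation}\label{cn}
c_n=2\pi\alpha_n\,\Gamma\Big(\frac{3-a}2\Big)\frac{\Gamma(n+a/2)}{n!\,\Gamma(a/2)}\simeq(n+1)^{\frac a2-\frac54}.
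\end{equation}

\subsection{The threshold $a=3/2$}

\emph{Existence.} Here $\lambda_nc_n^2\simeq1$. This produces a regularizing effect of the type found by Beauchard and Laurent \cite{BL}. Let $T\le\pi/2$, $g\in L^2(0,T)$ and $\hat g_n=\int_0^Tg(t)e^{-i(4n+3)t}dt$, so that $\sum_{n\in\mathbf Z}|\hat g_n|^2=\frac\pi2\|g\|_{L^2}^2$. Then
\begin{equation}\label{Pars}
\int_0^Tg(t)e^{-itH}\kappa\,dt=\sum_{n\ge0}c_n\hat g_n\varphi_n
\end{equation}
has $\cH^1$ norm $\lesssim\|g\|_{L^2}$. Applied on subintervals, this shows that $\cD(g\kappa)\in C\cH^1$. Since $8/3>2$, \eqref{Stri} and the Christ--Kiselev lemma give, uniformly in $T$,
\begin{equation}\label{hidden}
\|\cD(g\kappa)\|_{X([0,T])}\lesssim\|g\|_{L^2}.
\end{equation}

For $\psi\in X([0,T])$ write
\begin{equation}\label{split}
K\psi=\psi(t,0)\,\kappa+h,\qquad h=K\big(\psi-\psi(t,0)e^{-|x|^2/2}\big).
\end{equation}
By Morrey's inequality, $\psi(\cdot,0)\in L^{8/3}$, and on $B_2$
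\[
|h|+|\nabla h|\lesssim|x|^{-9/4}\|\psi(t)\|_{\cW^{1,4}}+|x|^{-3/2}|\nabla\psi| .
\]
We have $|x|^{-9/4}\in L^{6/5}(B_2)$ and $|x|^{-3/2}\in L^{12/7}(B_2)$, while $K$ is bounded and Lipschitz outside $B_1$. Using a cutoff, we see that $h$ is bounded by $C\|\psi\|_X$ in $L^{8/3}\cW^{1,6/5}+L^{8/3}\cH^1$. As $1/8+3/8=1/2$, \eqref{hidden} and Lemma~\ref{lin} show that \eqref{estK} holds with $L^8$ in place of $L^{r_a}$. The fixed point argument of Proposition~\ref{loc} gives the existence statement in (i).

\medskip
\noindent\emph{Loss of compactness.} Let $\psi_0\in\cH^2$ with $\psi_0(0)\ne0$. For small $T$, all controls with $\|u\|_{L^\infty(0,T)}<1$ have solutions in a fixed ball of $X=X([0,T])$. For two such controls, the difference equation \eqref{diff} gives
\begin{equation}\label{approx}
\|\psi^{\tilde u}-\psi^u-\varepsilon\|_X\le CT^{1/8}\|\varepsilon\|_X,\qquad\varepsilon=-i\cD\big((\tilde u-u)K\psi^u\big).
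\end{equation}
In particular $u\mapsto\psi^u$ is continuous. So the set $\mathcal O$ of such controls for which $\psi^u(\cdot,0)\neq0$ in $L^2(0,T)$ is open in $L^\infty(0,T)$. It contains $0$: as $\cH^2$ is an algebra, the uncontrolled solution is continuous in $\cH^2$ near $t=0$.

Suppose that $\cA_\infty(\psi_0)$ is covered by countably many compact sets. By Baire's theorem, $\tilde u\mapsto\psi^{\tilde u}(T)$ maps some closed ball contained in $\mathcal O$ into one compact set. Let $u$ be the center of this ball and $\eta>0$ its radius. Put $g=\psi^u(\cdot,0)$ and $u_j=u+\eta\cos4jt$, and let $\varepsilon_j$ be the corresponding term in \eqref{approx}. By \eqref{split} and Lemma~\ref{lin}(iii),
\[
\varepsilon_j=-i\eta\,\cD\big(g\cos(4jt)\,\kappa\big)+o(1)\quad\text{in }X .
\]
Thus $\limsup_j\|\varepsilon_j\|_X\le C\eta\|g\|_{L^2}$. Let $\Pi_m$ be the orthogonal projection on the span of the $\varphi_n$ with $n\ge m$. By \eqref{Pars}, for every $m$,
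\[
\liminf_j\|\Pi_m\varepsilon_j(T)\|_{\cH^1}^2\gtrsim\eta^2\lim_j\sum_{n\ge m}|\hat g_{n-j}+\hat g_{n+j}|^2=\frac\pi2\,\eta^2\|g\|_{L^2}^2 .
\]
These constants are independent of $T$, $u$, $\eta$ and $m$. If $T$ was chosen small enough, \eqref{approx} gives
\[
\liminf_j\big\|\Pi_m\big(\psi^{u_j}(T)-\psi^u(T)\big)\big\|_{\cH^1}\ge c\,\eta\|g\|_{L^2}>0\qquad\text{for all }m .
\]
This is impossible, because $\Pi_m\to0$ uniformly on compact sets. Part (i) is proved.

\subsection{Unbounded trajectories}

Let $\sigma=0$. Since $K\in L^{3/2}+L^\infty$, each operator $H-cK$, $c\in\R$, is self-adjoint with form domain $\cH^1$. A piecewise constant control thus defines a propagator $U$ which is an isomorphism of $\cH^1$. The corresponding solution is unique in $C\cH^1$, by conservation of the $L^2$ norm.

We claim that for each $\delta\in(0,1)$, the norms $\|U\|_{\cH^1\to\cH^1}$ are unbounded over piecewise constant controls with duration and $L^r$ norm at most $\delta$. Granting this, choose successively controls with duration and norm at most $2^{-j}\delta$, $j\ge1$, whose propagators satisfy $\|U_j\cdots U_1\|\ge j$. This is possible because $U_{j-1}\cdots U_1$ is invertible. Their concatenation has the property stated in (ii), by the Banach--Steinhaus theorem.

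To prove the claim, suppose that all these norms are at most $C_0$.

\medskip
\noindent\emph{The case $a>3/2$.} Take $\psi_0=e^{-|x|^2/2}$ and $w_n=\mathrm{sign}(\cos4nt)$ on $[0,\delta]$. By \eqref{Stri}, the maps $\psi\mapsto\cD(w_nK\psi)$ are bounded on $CL^2\cap L^2L^6$, uniformly in $n$. So there is $\eta\in(0,\delta]$ such that the Neumann series defining $\psi^{\zeta w_n}$ converges for complex $|\zeta|\le2\eta$, with uniform bounds. For real $\zeta$ its sum is the solution considered above, since $\cH^1\subset L^6$.

The functions $h_n(\zeta)=\langle\psi^{\zeta w_n}(\delta),\varphi_n\rangle$ are holomorphic and uniformly bounded on that disc. By assumption, $|h_n|\lesssim n^{-1/2}$ on $[-\eta,\eta]$. On this segment, the Taylor polynomial of $h_n$ of degree $\lceil\log_2n\rceil$ differs from $h_n$ by $O(1/n)$. Bernstein's inequality for polynomials gives $|h_n'(0)|\lesssim n^{-1/2}\log n$. On the other hand, by \eqref{cn}, for large $n$,
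\[
|h_n'(0)|=c_n\Big|\int_0^\delta w_ne^{-4int}dt\Big|\ge c_n\int_0^\delta|\cos4nt|\,dt\gtrsim n^{\frac a2-\frac54}.
\]
This is a contradiction, since $a/2-5/4>-1/2$.

\medskip
\noindent\emph{The case $r<r_a$.} We use the familiar fact that a short strong pulse imprints a phase (see \cite{DN}). Fix $A>0$ and a nonzero $f\in C_c^\infty(\R^3\setminus\{0\})$. Since $a>2(1-1/r)$, there is $\nu>0$ with $a>(2+\nu)(1-1/r)$. For small $R$, take the datum $f_R=R^{-3/2}f(\cdot/R)$, the duration $\tau=R^{2+\nu}$ and the constant control $u=AR^a/\tau$. Then $\tau\to0$ and $\|u\|_{L^r(0,\tau)}\to0$ as $R\to0$.

The function $\phi(t)=e^{-ituK}f_R$ solves the equation up to the error $H\phi$, and $\|H\phi(t)\|_{L^2}\le C_AR^{-2}$ on $[0,\tau]$. Hence $\|Uf_R-\phi(\tau)\|_{L^2}\le C_AR^\nu$. It follows that $R^{3/2}(Uf_R)(R\,\cdot)\to e^{-iAK}f$ in $L^2$. By weak lower semicontinuity,
\[
\|\nabla(e^{-iAK}f)\|_{L^2}\le\liminf_{R\to0}C_0R\,\|f_R\|_{\cH^1}=C_0\|\nabla f\|_{L^2}.
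\]
This is false for large $A$. The claim and Theorem~\ref{T4} are proved.\qed

\section{Conclusion}

For inverse power potentials and bounded controls, the Ball--Marsden--Slemrod obstruction for \eqref{NLS} holds in the energy space, together with a global flow, for every singularity weaker than $|x|^{-3/2}$. At that exponent the attainable set may no longer be covered by countably many compact sets. This does not imply controllability: radial data, for instance, remain radial.

We have not settled global existence for the cubic equation when $r_a\le r\le3/(3-2a)$, or for general $K\in\cK_a$ with $a>0$. For the Coulomb potential the remaining range is $2\le r\le3$. By Theorem~\ref{T2}, the obstruction holds in these cases whether or not blow-up occurs.

\begin{thebibliography}{99}\small

\bibitem{BMS} J.~M. Ball, J.~E. Marsden and M. Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} 20 (1982), 575--597.

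\bibitem{BL} K. Beauchard and C. Laurent, Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control, \emph{J. Math. Pures Appl.} 94 (2010), 520--554.

\bibitem{BCC} N. Boussa\"id, M. Caponigro and T. Chambrion, Regular propagators of bilinear quantum systems, arXiv:1406.7847.

\bibitem{BCC2} N. Boussa\"id, M. Caponigro and T. Chambrion, On the Ball--Marsden--Slemrod obstruction for bilinear control systems, arXiv:1903.05846.

\bibitem{BD} N. Boussa\"id and A. Duca, $H^1$ local exact controllability of some one-dimensional bilinear Schr\"odinger equations, arXiv:2504.16641.

\bibitem{BR} A. Bressan and F. Rampazzo, On differential systems with vector-valued impulsive controls, \emph{Boll. Un. Mat. Ital. B} (7) 2 (1988).

\bibitem{BDR} R. Buffe, A. Duca and T. Robert, Low-regularity evolution and control for the nonlinear Schr\"odinger equation with singular bilinear interactions, arXiv:2611.33122.

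\bibitem{Carles} R. Carles, Nonlinear Schr\"odinger equation with time dependent potential, arXiv:0910.4893.

\bibitem{CTwave} T. Chambrion and L. Thomann, A topological obstruction to the controllability of nonlinear wave equations with bilinear control term, \emph{SIAM J. Control Optim.} 57 (2019), 2315--2327.

\bibitem{CTGP} T. Chambrion and L. Thomann, On the bilinear control of the Gross--Pitaevskii equation, arXiv:1810.09792.

\bibitem{CT} T. Chambrion and L. Thomann, Obstruction to the bilinear control of the Gross--Pitaevskii equation: an example with an unbounded potential, arXiv:1903.04185.

\bibitem{CK} M. Christ and A. Kiselev, Maximal functions associated to filtrations, \emph{J. Funct. Anal.} 179 (2001), 409--425.

\bibitem{Dirr} G. Dirr, Compactness of fixed point maps and the Ball--Marsden--Slemrod conjecture, arXiv:2111.10460.

\bibitem{DN} A. Duca and V. Nersesyan, Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation, \emph{J. Eur. Math. Soc.} 27 (2025).

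\bibitem{FZ} B. Feng and D. Zhao, Optimal bilinear control of Gross--Pitaevskii equations with Coulombian potentials, \emph{J. Differential Equations} 260 (2016).

\bibitem{KT} M. Keel and T. Tao, Endpoint Strichartz estimates, \emph{Amer. J. Math.} 120 (1998), 955--980.

\bibitem{KPV} C.~E. Kenig, G. Ponce and L. Vega, Oscillatory integrals and regularity of dispersive equations, \emph{Indiana Univ. Math. J.} 40 (1991), 33--69.

\bibitem{LaS} D. Lafontaine and B. Shakarov, Scattering for defocusing NLS with inhomogeneous nonlinear damping and nonlinear trapping potential, arXiv:2603.11765.

\bibitem{Lampart} J. Lampart, A remark on the attainable set of the Schr\"odinger equation, arXiv:1904.00591.

\bibitem{LS} J.-E. Lin and W.~A. Strauss, Decay and scattering of solutions of a nonlinear Schr\"odinger equation, \emph{J. Funct. Anal.} 30 (1978), 245--263.

\bibitem{Ner} V. Nersesyan, Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls, arXiv:2611.29575.

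\bibitem{Ozawa} T. Ozawa, Remarks on proofs of conservation laws for nonlinear Schr\"odinger equations, \emph{Calc. Var. Partial Differential Equations} 25 (2006), 403--408.

\bibitem{Stein} E.~M. Stein, \emph{Harmonic Analysis}, Princeton University Press, 1993.

\bibitem{SW} E.~M. Stein and S. Wainger, Oscillatory integrals related to Carleson's theorem, \emph{Math. Res. Lett.} 8 (2001), 789--800.

\bibitem{WZ} K. Wang and D. Zhao, Optimal bilinear control for Gross--Pitaevskii equations with singular potentials, \emph{Electron. J. Differential Equations} 2019, No.~115, 1--13.

\bibitem{Yajima} K. Yajima, Existence of solutions for Schr\"odinger evolution equations, \emph{Comm. Math. Phys.} 110 (1987), 415--426.

\bibitem{YZ} K. Yajima and G. Zhang, Local smoothing property and Strichartz inequality for Schr\"odinger equations with potentials superquadratic at infinity, \emph{J. Differential Equations} 202 (2004), 81--110.

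\end{thebibliography}

\end{document}
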